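# Optimal Error Rate for Selecting a Good Enough Subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the choice of $m$ out of $k$ simulated alternatives so that the chosen subset contains the best one. In a Bayesian formulation, Zhang, Chen, Jia and Peng proved that their policy AOA-gs is consistent. We determine the optimal rate of convergence. With budget $T$, the least possible expected probability of incorrect selection is asymptotic to $C^*T^{-m/2}$. We characterize $C^*$ for every $m$ and evaluate $(C^*)^{2/m}$ to first order as $m$ grows, uniformly in $k$, the prior and the variances. An explicit policy is optimal up to a factor in the budget that tends to one as $m$ grows. A horizon-free version keeps the optimal rate and has the consistency and sampling-ratio properties stated for AOA-gs, with no side condition. The error of AOA-gs itself is at least $T^{-1-o(1)}$ for every $m$.

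## I. Introduction

When simulation is costly, a decision maker often settles for a short list of designs that contains the best one. Such a list, of prescribed size $m$ among $k$ alternatives, is called a good enough subset [1]. The problem goes back at least to [2], and $m=1$ is ordinary ranking and selection.

The closest work is [1], which builds on the stochastic control approach of [3]. Its performance measure is the integrated probability of correct selection (IPCS) after $T$ replications. Theorem 1 of [1] states that the policy AOA-gs is consistent. Theorem 2 and Corollary 1 of [1] state that exactly $k-m+1$ alternatives are sampled infinitely often, in ratios that solve the balance equations of [4]. These two statements assume that a certain system of equations has no solution. None of the three gives a rate for the IPCS or compares AOA-gs with the optimal policy.

Most related work uses a different criterion. Exponential rates at a fixed vector of means are studied in [4], [5], problems with several correct answers in [6], [7], and worst-case guarantees for retaining the best alternative in [8]. The prior-averaged results known to us concern $m=1$. There the error decays polynomially [9], and performance is governed by the prior density of a tie between the top two alternatives [10]–[12].

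We solve the asymptotic problem for general $m$. Our main result, Theorem 1, gives

$$
\lim_{T\to\infty}T^{m/2}\inf_{\pi}\big(1-\mathrm{IPCS}_T(\pi)\big)=K\left((1+o(1))\,\frac{m\log^2(m+1)}{e}\right)^{m/2}.
$$

Here $K$ is an explicit function of the prior and the variances. The term $o(1)$ vanishes as $m\to\infty$, uniformly in all other parameters, and an explicit policy attains the right side without using the prior. For each fixed $m$, the limit is identified exactly by a variational formula.

Theorem 2 gives a single horizon-free policy that has the rate $T^{-m/2}$ together with all three conclusions of [1], with the side condition removed. A change of policy is necessary: Theorem 3 shows that AOA-gs misses the optimal rate by a power of $T$ whenever $m\ge3$.

Several ideas are borrowed. Localization near ties follows [10], [11], and the harmonic sampling schedule comes from successive rejects [13]. A squared logarithm arises in infinite-armed bandits [14], where Gong and Sellke [15] proved it necessary and found its constant. Our Proposition 2 adapts their idea of gradually distorting the observations of heavily sampled alternatives. The reduction to shift-invariant rules is an averaging argument of Hunt–Stein type, and holding on to one correct answer is in the spirit of [6].

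Section II sets up the problem. Section III presents the policies and the main results, Section IV compares them with existing procedures, and Section V concludes.

## II. Problem Formulation

Let $1\le m<k$, and put $n=m+1$ and $L=\log n$. Given $\mu=(\mu_1,\dots,\mu_k)$, all replications are independent, and those of alternative $i$ follow $N(\mu_i,\sigma_i^2)$ with known $\sigma_i>0$. Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables with distribution function $\Phi$.

A policy $\pi$ allocates $T$ replications sequentially and then selects $m$ alternatives. It may be randomized. Its error is

$$
\mathcal R_T(\pi)=1-\mathrm{IPCS}_T(\pi)=\Pr\{\text{the best alternative is not selected}\},
$$

where $\mu$ is drawn from the prior. Let $\mathcal R_T^*=\inf_\pi\mathcal R_T(\pi)$. We treat the selection rule as part of the policy. Our lower bounds therefore cover, in particular, selection of the $m$ largest posterior means as in [1].

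**Assumption 1.** Under the prior, the $\mu_i$ are independent with bounded continuous densities $f_i$ and distribution functions $F_i$. Some $n$ of the densities are positive at a common point.

This includes all proper normal priors. For a set $S$ of $n$ alternatives, define

$$
\rho_S=\int\prod_{i\in S}f_i(u)\prod_{j\notin S}F_j(u)\,du,\qquad
\omega_S=\frac{\prod_{i\in S}\sigma_i}{\min_{i\in S}\sigma_i},\qquad
K=\sum_{|S|=n}\rho_S\,\omega_S>0 .
$$

Thus $\rho_S$ is the prior density of an $n$-fold tie for first place among the members of $S$. Near such a tie, the task is to name one member of $S$ that is not the best.

A *discarding rule* for $S$ takes a fixed number $N\ge1$ of replications sequentially from $S$ and names one alternative $J\in S$. It may use a random seed. For each seed, its decisions must be unchanged when the same constant is added to all observations.

Let $p(\theta)$ be the probability that $J$ is the best member of $S$ when the means are $\theta\in\mathbb R^S$. Fix $s\in S$ of least variance, and give $H=\{\theta\in\mathbb R^S:\theta_s=0\}$ its $m$-dimensional Lebesgue measure. The *cost* of the rule is

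$$
N^{m/2}\int_Hp(\theta)\,d\theta. \tag{1}
$$

Let $\kappa_S$ be the infimum of (1) over all $N$ and all discarding rules. It depends only on the variances in $S$.

We will use one elementary identity. If $F\ge0$ is unchanged by a common shift of all coordinates, then for every $c\in\mathbb R^S$,

$$
\int_HF(x+c)\,dx=\int_HF(\theta)\,d\theta, \tag{2}
$$

because $c$ may be replaced by $c-c_s\mathbf 1\in H$.

## III. Dynamic Allocation Policy

We first construct a discarding rule. Label $S=\{1,\dots,n\}$ with $s=1$, and set

$$
q=\Big\lceil\frac{n}{2+\sqrt L}\Big\rceil,\qquad v=\frac{L+\sqrt L+4}{n},\qquad \beta=\frac1{\sqrt{qv}},\qquad r_\ell=\min\{q,\lceil n/\ell\rceil\}.
$$

Then $2q\le n+1$, $r_2=q$ and $r_n=1$. For $z\in\mathbb R^n$, let $\operatorname{top}(z)$ be the average of its $q$ largest coordinates.

*Round 1.* Take one replication $x_i$ of each alternative. With $z_i(u)=(u-x_i)/\sigma_i$, let $\hat u$ solve

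$$
\operatorname{top}(-z(u))=\beta\operatorname{top}(z(u)). \tag{3}
$$

The root exists and is unique, since the left side is a decreasing bijection of $\mathbb R$ and the right side is an increasing one. From now on, the *score* of $i$ is $(\hat u-\bar X_i)/\sigma_i$, where $\bar X_i$ is its current sample mean.

*Rounds $\ell=2,\dots,n$.* Among the alternatives sampled in the previous round, take the $r_\ell$ with the largest scores and sample each once. Break ties by label.

The single alternative sampled in round $n$ is discarded. The rule is shift invariant and uses $N=n+\sum_{\ell\ge2}r_\ell\le n(L+2)$ replications. It searches for an alternative below the level $\hat u$, while (3) makes it unlikely that all alternatives lie below that level.

**Proposition 1.** *The cost of this rule is at most $\omega_S\,b_m^{m/2}$, where $b_m<\infty$ depends only on $m$ and*
$$b_m=\big(1+O(L^{-1/4})\big)\,mL^2/e .$$

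*Proof.* Write the first-round observations as $\theta_i+\sigma_iZ_i$. Apply (2) with $c_i=-\sigma_iZ_i$ for each fixed value of these noises, and then average. This gives
$$\int_Hp(\theta)\,d\theta=\int_HP^x\{J\text{ is best}\}\,dx .$$
Under $P^x$, the first-round observations equal $x$, and the $\theta_i$ are independent $N(x_i,\sigma_i^2)$. After $\ell$ observations of $i$ in total, its posterior is $N(\bar X_i,\sigma_i^2/\ell)$.

Put $G=G(x)=\operatorname{top}(z(\hat u))$. Since $\operatorname{top}(z)+\operatorname{top}(-z)\ge0$, we have $G\ge0$. If $J$ is best, then either $\max_i\theta_i<\hat u$ or $\theta_J\ge\hat u$.

For the first event, take the $q$ indices with the largest $-z_i(\hat u)$. By (3), the average of $(\theta_i-\hat u)/\sigma_i$ over them is $N(\beta G,1/q)$. The event therefore has probability at most $\Phi(-\beta G\sqrt q)=\Phi(-G/\sqrt v)$.

For the second event, follow the average score of the alternatives still being sampled. It equals $G$ just before the observations of round 2. Given the past, round $\ell$ changes the $r_\ell$ scores by independent $N(0,1/(\ell(\ell-1)))$ amounts. Their average thus changes by
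$$\xi_\ell\sim N\big(0,\,1/(r_\ell\,\ell(\ell-1))\big),$$
independently of the past. Passing to a subset with the largest scores cannot lower the average. Finally, $\xi_{n+1}=(\bar X_J-\theta_J)/\sigma_J$ is $N(0,1/n)$ given all the data. Hence

$$
\frac{\hat u-\theta_J}{\sigma_J}\ge G+\sum_{\ell=2}^{n+1}\xi_\ell .
$$

The sum is centered normal. As $1/r_\ell\le1/q+\ell/n$, its variance is at most $1/q+(1+L)/n+1/n\le v$. So the second event also has probability at most $\Phi(-G/\sqrt v)$.

The function $G$ is positively homogeneous. With $D=\{x\in H:G(x)\le1\}$, we obtain

$$
\int_Hp\le\int_H\Pr\{G(x)\le\sqrt v\,|Z|\}\,dx=\operatorname{vol}(D)\,v^{m/2}\,\mathbb E|Z|^m. \tag{4}
$$

It remains to bound $\operatorname{vol}(D)$. The linear bijection $(x,u)\mapsto z(u)$ from $H\times\mathbb R$ to $\mathbb R^n$ multiplies volumes by $1/\prod_i\sigma_i$. It maps $\{x\in D,\ 0\le u-\hat u(x)\le\sigma_1/n\}$ into
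$$D'=\{z:\operatorname{top}(z)\le a,\ \operatorname{top}(-z)\le\beta\},\qquad a=1+1/n .$$
Thus $\operatorname{vol}(D)\le n\,\omega_S\operatorname{vol}(D')$.

Let $w=a+\beta$ and $z\in D'$. The $q$-th largest coordinate of $z$ is at most $a$. Since $2q\le n+1$, it is at least the $q$-th smallest, which is at least $-\beta$. So every coordinate above $a$ is among the $q$ largest. Among these $q$ coordinates, the total excess over $a$ is at most the total shortfall below $a$, which is at most $qw$. The same argument applies to $-z$, and therefore
$$\sum_i\operatorname{dist}(z_i,[-\beta,a])\le2qw .$$
Taking $\lambda=\sqrt{n/q}\,/w$ gives

$$
\operatorname{vol}(D')\le e^{2\lambda qw}\Big(\int_{\mathbb R} e^{-\lambda\operatorname{dist}(y,[-\beta,a])}dy\Big)^n=e^{2\lambda qw}(w+2/\lambda)^n\le w^ne^{4\sqrt{qn}} .
$$

Together with (4) and $N\le n(L+2)$, this proves the cost bound with

$$
b_m=(L+2)(L+\sqrt L+4)\Big(n\,w^ne^{4\sqrt{qn}}\,\mathbb E|Z|^m\Big)^{2/m}.
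$$

Both $\beta$ and $\sqrt{q/n}$ are $O(L^{-1/4})$, and $\mathbb E|Z|^m\sim\sqrt2\,(m/e)^{m/2}$ by Stirling's formula. The estimate of $b_m$ follows. ∎

The next proposition shows that neither the squared logarithm nor the constant $1/e$ can be improved.

**Proposition 2.** *We have $\kappa_S\ge\omega_S\,a_m^{m/2}$, where $a_m>0$ depends only on $m$ and, as $m\to\infty$,*
$$a_m=\big(1-O(L^{-1}\log L)\big)\,mL^2/e .$$

*Proof.* Consider any discarding rule with $N$ replications, and fix $\tau>0$ and $h\ge0$. Now let $P^x$ denote the law under which the $\theta_i$ are independent $N(x_i,\sigma_i^2/\tau)$ and the rule is run from its start. By (2), its cost equals

$$
N^{m/2}\int_HP^x\{J\text{ is best}\}\,dx. \tag{5}
$$

Fix $x\in H$ with all $x_i\le0$. At any time the posterior of $\theta_i/\sigma_i$ is $N(y_i,1/\tau_i)$, where $\tau_i$ is $\tau$ plus the number of replications of $i$. If step $t$ samples $i$ while $\tau_i=c$, then $y_i$ changes by $\zeta_t/\sqrt{c(c+1)}$. The $\zeta_t$ are independent standard normal variables, independent of the seed. Together with the seed they determine the run.

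For such a step, define

$$
d_i(c)=\min\{0,\ x_i/\sigma_i+h\log(c/\tau)\},\qquad h_t=\sqrt{c(c+1)}\,\big(d_i(c+1)-d_i(c)\big).
$$

Then $h_t$ is predictable, and $0\le h_t\le h$ because $\log(1+1/c)\le1/\sqrt{c(c+1)}$. Let $Q$ be the law under which $\zeta_t$ is $N(h_t,1)$ given the past. Then

$$
\log\frac{dP^x}{dQ}=-\sum_th_t(\zeta_t-h_t)-\frac12\sum_th_t^2 .
$$

Under $Q$ the first sum has mean zero and variance at most $Nh^2$. Moreover, $y_i=d_i(\tau_i)+M_i$, where $M_i$ is a $Q$-martingale with conditionally normal increments whose conditional variances sum to at most $1/\tau$.

Put $W=\sqrt{2\log(8n)}$. At the final time, the exponential martingale bound gives $Q\{|M_i|>W/\sqrt\tau\}\le2e^{-W^2/2}=1/(4n)$. Combining this with Chebyshev's inequality, there is an event of $Q$-probability at least $1/2$ on which

$$
\max_i|M_i|\le W/\sqrt\tau,\qquad \frac{dP^x}{dQ}\ge\exp\big(-Nh^2/2-2h\sqrt N\big). \tag{6}
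$$

Under $P^x$, the final posterior probability that $J$ is best is at least the probability that $\theta_J$ is the only positive mean, namely

$$
\Phi(y_J\sqrt{\tau_J})\prod_{i\ne J}\Phi(-y_i\sqrt{\tau_i}). \tag{7}
$$

*A bound for every $m$.* Take $\tau=N$, $h=0$ and $x_i/\sigma_i\in[-N^{-1/2},0]$ for $i\ge2$. On (6) we have $|y_i|\sqrt{\tau_i}\le\sqrt2(1+W)$ for all $i$. So (5) is at least $\frac12\omega_S\,\Phi(-\sqrt2(1+W))^n$. This supplies a positive $a_m$ for each $m$.

*The bound for large $m$.* Take

$$
\tau=NL^2/n,\qquad h=\sqrt{m/N},\qquad \Lambda=L-3\log L,\qquad x_i/\sigma_i\in[-h\Lambda,-2h]\quad(i\ge2).
$$

Then $L^2/2\le h^2\tau\le L^2$ and $W^2=O(L)$. We claim that on (6), the product (7) is at least $e^{-O(n/L)}$, with an absolute implied constant. We use $-\log\Phi(-y)\le2+y^2$ for $y\ge0$, which follows by integrating the normal density over $[y,y+1]$. There are three kinds of factor.

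1. Suppose $i\notin\{1,J\}$ and $\tau_i\le2\tau$. Then $d_i(\tau_i)\le-h$, so $y_i\sqrt{\tau_i}\le-L/\sqrt2+W\le-L/2$ for large $m$. These factors multiply to at least $\Phi(L/2)^n\ge e^{-O(n/L)}$.

2. The other indices $i\ne J$ number at most $1+N/\tau=1+n/L^2$, and their ratios $\tau_i/\tau$ sum to at most $1+2n/L^2$. Since $d_i\le0$, each satisfies $y_i\sqrt{\tau_i}\le W\sqrt{\tau_i/\tau}$. The negative logarithms of these factors sum to at most $\sum_i(2+W^2\tau_i/\tau)=O(n/L)$.

3. Write $\tau_J=\tau e^{\Lambda-y}$. Then $|d_J(\tau_J)|\le hy_+$, and
$$d_J(\tau_J)^2\tau_J\le h^2\tau e^{\Lambda}\,y_+^2e^{-y}\le n/L .$$
Hence $y_J^2\tau_J\le2n/L+2W^2(1+n/L^2)=O(n/L)$, which bounds the factor of $J$.

This proves the claim. Since $Nh^2=m$, (6) now gives $P^x\{J\text{ is best}\}\ge e^{-m/2-O(n/L)}$. The chosen values of $x$ fill a box of volume $\omega_S\,h^m(\Lambda-2)^m$. So (5) is at least

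$$
\omega_S\big(m(\Lambda-2)^2/e\big)^{m/2}e^{-O(m/L)},
$$

as required. ∎

We return to the problem with $k$ alternatives. Given a discarding rule with $N_S$ replications for each $S$, and a large enough budget $T$, consider the following policy.

1. Sample each alternative $T_0=\lceil T/(k\log T)\rceil$ times. Let $\hat S$ consist of the $n$ largest sample means.
2. Run the rule for $\hat S$ on fresh data. Each observation passed to the rule is $\sqrt b$ times the mean of $b=\lfloor(T-kT_0)/N_{\hat S}\rfloor$ replications.
3. Select $\hat S\setminus\{J\}$. Any leftover replications are spent arbitrarily and ignored.

With the rule of Proposition 1, we call this the screen-and-discard policy, SD-gs. It does not use the prior.

**Theorem 1.** *Under Assumption 1, for all $1\le m<k$,*

$$
\lim_{T\to\infty}T^{m/2}\mathcal R_T^*=C^*:=\sum_{|S|=n}\rho_S\,\kappa_S, \tag{8}
$$

*and*

$$
K\,a_m^{m/2}\ \le\ C^*\ \le\ \limsup_{T\to\infty}T^{m/2}\mathcal R_T(\text{SD-gs})\ \le\ K\,b_m^{m/2}. \tag{9}
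$$

*The positive numbers $a_m$ and $b_m$ depend only on $m$, and both are asymptotic to $m\log^2m/e$.*

*Proof.* *Upper bound.* Consider the policy above with rules of finite costs $C_S$ and error functions $p_S$. Write the first-stage sample means as $\mu_i+\sigma_iZ_i/\sqrt{T_0}$. If $i$ is best and $j$ has a larger sample mean, then

$$
0\le\mu_i-\mu_j\le(\sigma_jZ_j-\sigma_iZ_i)_+/\sqrt{T_0}. \tag{10}
$$

Condition on $\mu_i$ and the noises. Because the densities are bounded, (10) holds for $n$ given indices $j$ with overall probability $O(T_0^{-n/2})$. So the best alternative is outside $\hat S$ with probability $o(T^{-m/2})$.

The probability that $\hat S=S$ and the best member of $S$ is discarded equals

$$
\int\Pr\{\hat S=S\mid\mu\}\,p_S(\sqrt b\,\mu_S)\prod_if_i(\mu_i)\,d\mu .
$$

Substitute $\mu_S=u\mathbf 1+\theta/\sqrt b$ with $\theta\in H$, and write $\nu$ for the means outside $S$. The Jacobian is $b^{-m/2}\sim(N_S/T)^{m/2}$. For almost every $(u,\theta,\nu)$, the probability that $\hat S=S$ tends to $\mathbb 1\{\nu_j<u\text{ for all }j\}$. The integrand is dominated by a constant times $p_S(\theta)f_s(u)\prod_jf_j(\nu_j)$. So the integral is $(\rho_SC_S+o(1))T^{-m/2}$, and the policy satisfies

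$$
\limsup_{T\to\infty} T^{m/2}\mathcal R_T\le\sum_S\rho_SC_S. \tag{11}
$$

Letting $C_S$ approach $\kappa_S$ proves the upper bound in (8).

*Lower bound.* Let $\pi_T$ be any sequence of policies, and fix $A,\eta>0$. Write $\operatorname{osc}(z)=\max_iz_i-\min_iz_i$. For $S$ with $\rho_S>0$, let $H_A=\{\theta\in H:\operatorname{osc}(\theta)\le2A\}$, and define the probability density

$$
g(u,\nu)=\rho_S^{-1}\prod_{i\in S}f_i(u)\prod_{j\notin S}f_j(\nu_j)\,\mathbb 1\{\nu_j<u\}.
$$

Let $\psi_T(\mu)$ be the probability, given $\mu$, that $\pi_T$ omits the best member of $S$. Put

$$
I_{T,S}=\int_{H_A}\int\psi_T\big(u\mathbf 1+\theta/\sqrt T,\ \nu\big)\,g(u,\nu)\,du\,d\nu\,d\theta .
$$

The events that $S$ holds the $n$ largest true means are disjoint for different $S$. On each of them, omitting the best member of $S$ is an error. Restrict the prior density to this event and substitute $\mu_S=u\mathbf 1+\theta/\sqrt T$ with $\theta\in H_A$. By dominated convergence, the resulting function of $(u,\theta,\nu)$ tends to $\rho_S\,g(u,\nu)$ in $L^1$. Since $0\le\psi_T\le1$,

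$$
T^{m/2}\mathcal R_T(\pi_T)\ge\sum_{S:\rho_S>0}\rho_SI_{T,S}-o(1). \tag{12}
$$

We now turn $\pi_T$ into a discarding rule for $S$. Sample each member $\lceil\eta T\rceil$ times, obtaining sample means $\bar x$.

- If $\operatorname{osc}(\bar x)>A/\sqrt T$, discard the member with the smallest sample mean.
- Otherwise, draw $(U,\nu)$ from $g$ and run $\pi_T$. For members of $S$, give it fresh observations shifted by $U-\bar x_s$. For $j\notin S$, give it artificial $N(\nu_j,\sigma_j^2)$ observations. Discard the first member of $S$ that it omits. One exists because $|S|>m$.

This rule is shift invariant. After padding with ignored replications, it uses $N=T+n\lceil\eta T\rceil$ of them.

Let the true means be $\theta/\sqrt T$ with $\theta\in H$. Then $\bar x=(\theta+\xi)/\sqrt T$, where the $\xi_i$ are centered normal with variances at most $\sigma_i^2/\eta$. An error in the first branch forces both $\operatorname{osc}(\theta)\le\operatorname{osc}(\xi)$ and $A<\operatorname{osc}(\theta+\xi)\le\operatorname{osc}(\xi)$. Entering the second branch with $\theta\notin H_A$ forces $2A<\operatorname{osc}(\theta)\le A+\operatorname{osc}(\xi)$. In both cases $\operatorname{osc}(\xi)>A$ and $\operatorname{osc}(\theta)\le2\operatorname{osc}(\xi)$. Together these cases contribute to $\int_Hp(\theta/\sqrt T)\,d\theta$ at most

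$$
\delta(A)=\sup_T\mathbb E\big[(4\operatorname{osc}\xi)^m\,\mathbb 1\{\operatorname{osc}\xi>A\}\big],
$$

and $\delta(A)\to0$ as $A\to\infty$ for fixed $\eta$.

In the second branch, $\pi_T$ faces the means $\big((U-\xi_s/\sqrt T)\mathbf 1+\theta/\sqrt T,\ \nu\big)$. Translation is continuous in $L^1$, so the law of $(U-\xi_s/\sqrt T,\nu)$ tends to $g$ in total variation. Errors in this branch with $\theta\in H_A$ thus contribute at most $I_{T,S}+o(1)$. By the definition of $\kappa_S$,

$$
\kappa_S\le(1+n\eta)^{m/2}\Big(\liminf_{T\to\infty}I_{T,S}+\delta(A)\Big).
$$

Insert this in (12), let $A\to\infty$, and then let $\eta\to0$. This proves (8). Finally, (9) follows from (8), (11) and Propositions 1 and 2. ∎

**Remark 1.** As the target error $\alpha$ tends to zero, the least budget that achieves it is asymptotic to $(C^*/\alpha)^{2/m}$. In this limit SD-gs needs at most $b_m/a_m$ times as much. This ratio is bounded by an absolute constant and tends to one as $m\to\infty$, although the convergence we prove is slow. For fixed $m$ and any $\epsilon>0$, (11) also provides one policy whose error is asymptotically within a factor $1+\epsilon$ of optimal under every prior satisfying Assumption 1.

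We next remove the dependence on $T$ and recover the almost sure properties considered in [1]. Let $|B|=k-m$ and $i\notin B$, with $\Delta_j=\mu_i-\mu_j>0$ for all $j\in B$. The balance equations for a positive probability vector $w$ on $B\cup\{i\}$ are

$$
\frac{\Delta_j^2}{\sigma_i^2/w_i+\sigma_j^2/w_j}\ \text{ is the same for all }j\in B,\qquad \frac{w_i^2}{\sigma_i^2}=\sum_{j\in B}\frac{w_j^2}{\sigma_j^2}. \tag{13}
$$

They have a unique solution, which is continuous in the gaps. Indeed, writing the common value as $cw_i$ gives $w_j/w_i=\sigma_j^2/(\Delta_j^2/c-\sigma_i^2)$. The last equation becomes $\sum_j\sigma_j^2(\Delta_j^2/c-\sigma_i^2)^{-2}=\sigma_i^{-2}$, whose left side increases strictly from $0$ to $\infty$ on $0<c<\min_j\Delta_j^2/\sigma_i^2$.

The *sequential SD-gs* policy works in epochs $r=r_0,r_0+1,\dots$ of lengths $2^r$. Here $r_0$ is large enough for SD-gs to be defined with these budgets. Let $t_i$ and $\bar X_i$ be the number and the mean of all replications of $i$ so far. The policy maintains a pair $(i,B)$. At the end of epoch $r$, the pair is *confirmed* if $B$ holds the $k-m$ smallest sample means and

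$$
\bar X_i-r\sigma_i/\sqrt{t_i}>\bar X_j+r\sigma_j/\sqrt{t_j}\qquad\text{for all }j\in B. \tag{14}
$$

An epoch that follows a confirmation is a tracking epoch. Every other epoch, including the first, is a search epoch.

- A *search epoch* runs SD-gs with budget $2^r$ on fresh data. At its end, the output becomes the selected subset. The pair is reset so that $i$ has the largest sample mean and $B$ holds the $k-m$ smallest.
- A *tracking epoch* keeps the pair and samples only $B\cup\{i\}$, in proportions $(1-1/r)\hat w_j+1/(r(k-m+1))$. Here $\hat w$ solves (13) for the sample means at the start of the epoch. Each replication goes to the alternative furthest below its target count for the epoch, which keeps every count within $k$ of its target. At the end, the complement of $B$ becomes the selected subset.

**Theorem 2.** *For every $\mu$ with distinct coordinates, sequential SD-gs has the following properties almost surely.*

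1. *From some time on, the selected subset is constant, contains the best alternative, and consists of the $m$ largest sample means.*
2. *Exactly $k-m+1$ alternatives are sampled infinitely often. They form a set $B\cup\{i\}$, and their sampling ratios converge to the solution of (13).*

*Moreover, under Assumption 1,*

$$
\limsup_{T\to\infty}T^{m/2}\mathcal R_T(\text{sequential SD-gs})\le K\,(4b_m)^{m/2}. \tag{15}
$$

*Proof.* In search epoch $r$, every alternative receives at least $2^r/(kr)-k$ replications. In tracking epoch $r$, the same holds for every member of $B\cup\{i\}$. So the margins $r\sigma_i/\sqrt{t_i}$ and $r\sigma_j/\sqrt{t_j}$ in (14) tend to zero at a deterministic rate.

Suppose there are infinitely many search epochs. By the strong law, all sample means converge to the true means. A sufficiently late search epoch then ends with the true best alternative and the true bottom $k-m$ as its pair. This pair is confirmed at the end of that epoch and of every later one, a contradiction.

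Hence one pair $(i,B)$ is tracked and confirmed from some epoch on, and exactly the members of $B\cup\{i\}$ are sampled infinitely often. Their sample means converge. By (14) and distinctness, $\mu_i>\mu_j$ for all $j\in B$, so the best alternative is not in $B$.

The other $m-1$ sample means are eventually constant, and confirmation shows that they are at least $\max_{j\in B}\mu_j$. Almost surely no sample mean ever equals this number. So $B$ holds the $k-m$ smallest sample means at all large times, which proves the first property.

By continuity, the tracking proportions converge to the solution of (13). Rounding contributes $O(k\log t)$ to each count up to time $t$. This proves the second property.

For (15), let $r$ be the last epoch completed by time $T$, so that $2^r>T/4$. The probability that it is a search epoch with a wrong output is at most $\mathcal R_{2^r}(\text{SD-gs})$, because its data are independent of the past given $\mu$.

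If it is a tracking epoch with a wrong output, then at the end of epoch $r-1$ some $j$ had $|\bar X_j-\mu_j|>(r-1)\sigma_j/\sqrt{t_j}$. A union bound over $j$ and the values of $t_j$ bounds this probability by $k2^{r+1}e^{-(r-1)^2/2}=o(T^{-m/2})$. Now apply (9). ∎

**Remark 2.** Properties 1 and 2 are the conclusions of Theorems 1 and 2 and Corollary 1 of [1], obtained here for a different policy and with no side condition. By (9) and (15), they are compatible with the optimal rate. The price in budget, which also covers not knowing $T$, is a factor of at most $4b_m/a_m=4+o(1)$.

## IV. Comparison With Existing Procedures

Our comparisons are analytical and concern large budgets. We begin by recalling AOA-gs. Under a normal prior, let $x_i$ and $v_i$ be the posterior means and variances, and let $\mathcal F$ hold the $m$ largest $x_i$. Put

$$
d_{ij}=\frac{x_i-x_j}{\sqrt{v_i+v_j}},\qquad \widetilde V=\max_{i\in\mathcal F}\min_{j\notin\mathcal F}d_{ij}^2 .
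$$

AOA-gs samples the alternative whose variance update, with all means held fixed, gives the largest $\widetilde V$. We let it start with a fixed number $n_0\ge1$ of replications per alternative and break ties in a fixed order.

**Theorem 3.** *For any proper independent normal prior, any final selection rule and any $\delta>0$,*
$$\mathcal R_T(\text{AOA-gs})\ge T^{-1-\delta}\qquad\text{for all large }T.$$
*In particular, for $m\ge3$ its error exceeds the optimum by a factor of at least $T^{m/2-1-o(1)}$.*

*Proof.* Consider an auxiliary policy run on the same streams of replications. After the initial stage it samples only alternatives 1 and 2. It chooses the one whose posterior variance would fall more, with the same tie-breaking order. This schedule is deterministic and samples both infinitely often.

Let $V_t=v_1+v_2$ and $z_t=(x_1-x_2)/\sqrt{V_t}$ at time $t$. Then $V_t\to0$ and $V_t\ge c/t$ for some $c>0$. Since $n_0\ge1$, one replication at most halves a posterior variance.

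For constants $\epsilon,\eta,M,M'>0$, let $E_T$ be the event that:

- (a) after the initial stage, $\eta<x_h<2\eta$ for $3\le h\le n$, and $x_j<-M'$ for $j>n$;
- (b) from the end of the initial stage until time $T$, the auxiliary policy has $|x_2|<\eta$ and $\epsilon\le z_t\le M$.

Take $\eta$ small in terms of $\epsilon$, and $M'$ large in terms of $\eta$ and $M$. On $E_T$ we then have $\mathcal F=\{1,3,\dots,n\}$ throughout. Even after any single variance update,

$$
0<d_{h2}<\epsilon\le d_{12}\le\sqrt2M<d_{1j}\qquad(3\le h\le n<j).
$$

So $\widetilde V=d_{12}^2$ for every candidate update. By induction on time, AOA-gs coincides with the auxiliary policy on $E_T$.

On $E_T$, each of the alternatives $1,\dots,n$ is best with posterior probability bounded below independently of $T$. Indeed, both orders of $\mu_1,\mu_2$ have probability at least $\Phi(-M)$. For a large constant $C$, both means lie in $[-C,C]$ except with probability at most $\Phi(-M)/2$. Independently, each other mean is below $-C$ with probability bounded below, and each of $\mu_3,\dots,\mu_n$ is above $C$ with probability bounded below.

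Any selected subset omits one of $1,\dots,n$. Thus the error is at least a constant times $\Pr(E_T)$. Part (a) has a fixed positive probability and is independent of (b), so it remains to bound the probability of (b).

Fix a large $\Gamma\ge4$, put $\epsilon=(8\Gamma)^{-1/2}$, and choose $\eta$ as above. Choose a step $t_0$ after the initial stage at which alternative 1 is sampled and $2\Gamma\sqrt{V_{t_0}}<\eta/2$. Consider the path on which $x_2=0$ throughout, $x_1=\frac32\sqrt{V_{kn_0}}$ before $t_0$, and $x_1=\frac32\sqrt{V_{t_0}}$ at $t_0$. Every neighborhood of this path has positive probability. Hence, for some $M\ge(\Gamma+2)\sqrt{2\Gamma}$, with positive probability (b) holds up to $t_0$, with $z_{t_0}\in[1,2]$ and $|x_2|<\eta/2$ at that time.

Let $t_{\ell+1}$ be the first time at which $V_t\le V_{t_\ell}/\Gamma$. Then $\gamma^2=V_{t_{\ell+1}}/V_{t_\ell}$ lies in $[1/(2\Gamma),1/\Gamma]$. Condition on the past at time $t_\ell$, and suppose $z_{t_\ell}=a\in[1,2]$. In the next block, $(x_1-x_2)/\sqrt{V_{t_\ell}}$ has the law of a Brownian motion started at $a$ and observed at the times $1-V_t/V_{t_\ell}$. The last of these times is $s=1-\gamma^2\in[3/4,1]$.

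Put $a'=a-\gamma/2\in[3/4,2]$, and let $\varphi_s$ be the $N(0,s)$ density. By the reflection principle, the motion stays above $\gamma/2$ and ends in $[\gamma,2\gamma]$ with probability

$$
\int_{\gamma/2}^{3\gamma/2}\varphi_s(a'+y)\big(e^{2a'y/s}-1\big)\,dy\ge\frac{3c_0}{\Gamma},
$$

where $c_0\in(0,1)$ is an absolute constant. By Kolmogorov's inequality, the motion exceeds $\Gamma+2$ with probability at most $\Gamma^{-2}$. Likewise, $x_2$ moves by more than $\Gamma\sqrt{V_{t_\ell}}$ during the block with probability at most $\Gamma^{-2}$.

So if $\Gamma\ge1/c_0$, with conditional probability at least $c_0/\Gamma$ the block has $\epsilon\le z_t\le M$ throughout, ends with $z_{t_{\ell+1}}\in[1,2]$, and moves $x_2$ by at most $\Gamma\sqrt{V_{t_\ell}}$. These movements sum to at most $2\Gamma\sqrt{V_{t_0}}<\eta/2$.

Since $V_T\ge c/T$, at most $\log T/\log\Gamma+O(1)$ blocks are needed to reach time $T$. Therefore (b) has probability at least a constant times $T^{-1-\log(1/c_0)/\log\Gamma}$. Taking $\Gamma$ large completes the proof. ∎

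Equal allocation (EA), followed by selection of the $m$ largest sample means, has the right power of $T$. Its constant is far from optimal when $m$ is large.

**Proposition 3.** *Under Assumption 1,*

$$
\lim_{T\to\infty}T^{m/2}\mathcal R_T(\text{EA})=k^{m/2}\sum_{|S|=n}\rho_S\sum_{i\in S}\mathbb E\prod_{j\in S\setminus\{i\}}(\sigma_jZ_j-\sigma_iZ_i)_+\ \ge\ \frac K2\,k^{m/2}\,\mathbb E|Z|^m .
$$

*Proof.* Let each alternative receive $T_0=\lfloor T/k\rfloor$ replications. An error occurs exactly when, for some $S$ and some $i\in S$, alternative $i$ is best overall and has the smallest sample mean in $S$. By (10), this event has probability

$$
\mathbb E\int f_i(u)\prod_{j\notin S}F_j(u)\prod_{j\in S\setminus\{i\}}\Big[F_j(u)-F_j\big(u-(\sigma_jZ_j-\sigma_iZ_i)_+/\sqrt{T_0}\big)\Big]du .
$$

Two such events occur together with probability $O(T^{-n/2})$, again by (10). Dominated convergence gives the limit.

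For the inequality, keep only the $i$ of largest variance in each $S$. Given $Z_i$, the factors are independent, and by Jensen's inequality each has mean at least $\sigma_i(-Z_i)_+$. Finally, $\sigma_i^m\ge\omega_S$. ∎

Comparing with (9), for small target errors EA needs at least $(1-o(1))\,k/\log^2m$ times the budget of SD-gs, where $o(1)\to0$ as $m\to\infty$. These asymptotic comparisons do not conflict with the good performance of AOA-gs at the moderate budgets simulated in [1].

## V. Conclusion

The least expected error in selecting a good enough subset is asymptotic to $C^*T^{-m/2}$, and $(C^*/K)^{2/m}\sim m\log^2m/e$ uniformly in the number of alternatives, the prior and the variances. SD-gs attains both the rate and this first-order constant. Its sequential version combines the optimal rate with consistency and with the eventual abandonment of $m-1$ alternatives. AOA-gs does not attain the rate for any $m\ge3$.

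We have not found a closed form for $\kappa_S$ at fixed $m\ge2$. It also remains open whether the factor $4$ in (15) can be removed.
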